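\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathscr{A}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sg}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}

\title{\bf Delay Compensation for Regular Linear Systems:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of Feng's two theorems on compensating a constant delay in a regular linear system on a Hilbert space. If $K$ stabilizes $(A,B)$ exponentially, then the predictor feedback for the system with input delay yields an exponentially stable $C_0$-semigroup. If $F$ detects $(A,C)$ exponentially, then the Luenberger-like observer for the delayed output, taken in mild form, is well-posed and converges exponentially. In both cases we solve the closed loop directly: after one delay interval, the solution is a bounded image of a solution of the delay-free loop. A Laplace transform then identifies the generator. No decoupling transformation is needed. Since $e^{At}$ is used only for $t\ge0$, the operator $A$ need not generate a group. The range condition in the original observer theorem is needed only to write the gain componentwise.

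\vspace{0.3cm}
\noindent{\bf Keywords:} time delay, predictor feedback, observer, regular linear system.
\end{abstract}

\section{Introduction}

Actuators and sensors seldom respond at once, and prediction has been the standard remedy since the work of Smith \cite{Smith}. For finite-dimensional plants, predictor feedback was obtained by spectrum assignment and reduction in \cite{MO,KP,Artstein} and by backstepping in \cite{KS}. Backstepping also applies to a reaction-diffusion plant \cite{Krstic}. Plants with finitely many unstable modes are treated in \cite{PT,LP,DTV}, and a predictor for nonautonomous parabolic equations is studied in \cite{KR}.

For a delayed output, the classical approach is to estimate the past state and propagate the estimate to the present. See \cite{WI} for finite-dimensional systems and \cite{GXH} for a wave equation. The observer in \cite{KS} estimates the plant together with a transport equation that models the delay. More general actuator and sensor dynamics are compensated in \cite{Natarajan} through Sylvester equations, for a finite-dimensional plant.

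Feng \cite{Feng} studied the system
\begin{equation}\label{plant}
\dot z(t)=Az(t)+Bu(t-\tau),\qquad y(t)=Cz(t-\mu),
\end{equation}
where $(A,B,C)$ is a regular linear system and all three operators may be unbounded. The two delays are treated separately. The main results are that predictor feedback compensates the input delay \cite[Theorem 5.1]{Feng} and that, under a range condition, a Luenberger-like observer compensates the output delay \cite[Theorem 7.1]{Feng}. We know of no other proofs in this generality. Each proof solves a Sylvester equation, extends the solution to a space of distributions, and verifies a similarity of unbounded operator matrices together with their domains. It also transfers stabilizability or detectability to a transformed pair and applies a stability lemma for cascades. The transformations contain $e^{-At}$, so they presuppose a group.

We prove both theorems without these steps. Let $A_K=A+BK_\Lambda$ and $A_F=A+FC_\Lambda$ be the stable generators of the delay-free loops. The predictor feedback says exactly that the input reaching the plant equals $K_\Lambda z(t)$ for $t>\tau$. Thus
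\begin{equation}\label{idea1}
z(t)=e^{A_K(t-\tau)}z(\tau),\qquad t\ge\tau.
\end{equation}
For the observer, let $Jq$ be the joint state of the plant and the delay line after the plant has run freely from $q$ for time $\mu$. The output injection acts through $J$, and every free motion enters the range of $J$ by time $\mu$. The observation error therefore takes the form
\begin{equation}\label{idea2}
\eps(t)=Je^{A_F(t-\mu)}q(\mu),\qquad t\ge\mu.
\end{equation}

Identity \eqref{idea1} is the classical predictor principle, and \eqref{idea2} reflects the estimate-then-propagate idea of \cite{WI,GXH}. The controller and the observer are those of \cite{Feng}. Our contribution is to show that these trajectory descriptions give complete proofs for unbounded operators, including semigroup generation on the exact domains. No result of \cite{Feng} is used, and the feedback theory of regular systems is applied only to the delay-free loops in the hypotheses.

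Sections \ref{background} and \ref{shift} collect standard facts on regular systems and on the delay line. The input delay theorem is proved in Section \ref{input}. Section \ref{output} introduces the map $J$, and Section \ref{observer} proves the observer theorem. Section \ref{wave} contains an example, which the proofs do not need.

\section{Background on regular linear systems}\label{background}

Let $Z$, $U$ and $Y$ be Hilbert spaces, and let $A$ generate a $C_0$-semigroup $e^{At}$ on $Z$ with growth bound $\omega_A$. We write $\tilde A\in\mathcal L(Z,[D(A^*)]')$ for the usual extension of $A$. For $C\in\mathcal L(D(A),Y)$, put
\[
C_\Lambda z=\lim_{\lambda\to+\infty}C\lambda(\lambda-A)^{-1}z
\]
on the set $D(C_\Lambda)$ where this limit exists. The triple $(A,B,C)$ is \emph{regular} if $B\in\mathcal L(U,[D(A^*)]')$ and $C$ are admissible for $e^{At}$ and if $H(s)=C_\Lambda(s-\tilde A)^{-1}B\in\mathcal L(U,Y)$ is defined and bounded on a right half-plane. When $Y=U$, the identity is an \emph{admissible feedback} if $(I-H(s))^{-1}$ exists and is bounded on a right half-plane. In that case $A+BC_\Lambda$ denotes $\tilde A+BC_\Lambda$ on the domain $\{z\in D(C_\Lambda)\mid \tilde Az+BC_\Lambda z\in Z\}$.

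A bar denotes the Laplace transform at a real point $\lambda$, and $\Phi^B_t$ is the input map:
\[
\bar v=\int_0^\infty e^{-\lambda t}v(t)\,dt,\qquad
\Phi_t^Bv=\int_0^te^{\tilde A(t-s)}Bv(s)\,ds.
\]
We use two standard results, neither of which involves a delay. For the first, see \cite[Chapter 4]{TW} and \cite{WeissTAMS}. For the second, see \cite[Sections 6 and 7]{WeissMCSS}.

\begin{proposition}\label{open}
Let $(A,B,C)$ be regular, $z_0\in Z$ and $v\in L^2_\loc([0,\infty);U)$.

{\rm(i)} The problem $\dot z=\tilde Az+Bv$, $z(0)=z_0$, has exactly one solution that is continuous in $Z$ and locally $H^1$ in $[D(A^*)]'$, namely $z(t)=e^{At}z_0+\Phi^B_tv$.

{\rm(ii)} We have $z(t)\in D(C_\Lambda)$ for almost every $t$. For each $T>0$, the map $(z_0,v)\mapsto(z,C_\Lambda z)$ is bounded from $Z\times L^2([0,T];U)$ to $C([0,T];Z)\times L^2([0,T];Y)$.

{\rm(iii)} If $v\in L^2([0,\infty);U)$ and $\lambda>\max\{0,\omega_A\}$, then $e^{-\lambda t}z$ and $e^{-\lambda t}C_\Lambda z$ are square integrable, and
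\[
\bar z=(\lambda-\tilde A)^{-1}(z_0+B\bar v),\qquad \overline{C_\Lambda z}=C_\Lambda\bar z.
\]
\end{proposition}

\begin{proposition}\label{closed}
Let $(A,B,C)$ be regular with $Y=U$, and let $I$ be an admissible feedback. For every $z_0\in Z$ and $h\in L^2_\loc([0,\infty);U)$, exactly one $v\in L^2_\loc([0,\infty);U)$ satisfies
\[
v=h+C_\Lambda z\ \text{ a.e.},\qquad\text{where } z(t)=e^{At}z_0+\Phi_t^Bv.
\]
For each $T>0$, the map $(z_0,h)\mapsto v$ is bounded from $Z\times L^2([0,T];U)$ to $L^2([0,T];U)$. The operator $A+BC_\Lambda$ generates a $C_0$-semigroup, and $z(t)=e^{(A+BC_\Lambda)t}z_0$ when $h=0$.
\end{proposition}

When $h=0$, restarting the loop at time $t$ gives
\begin{equation}\label{window}
\|v\|_{L^2([t,t+T];U)}\le c_T\|z(t)\|,\qquad t\ge0.
\end{equation}
In particular, $v\in L^2([0,\infty);U)$ if the loop is exponentially stable. The following hypotheses are those of \cite{Feng}; see also \cite{WC}.

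\begin{definition}
An operator $K\in\mathcal L(D(A),U)$ \emph{stabilizes $(A,B)$ exponentially} if $(A,B,K)$ is regular with admissible feedback $I$ and the semigroup of $A_K=A+BK_\Lambda$ is exponentially stable. An operator $F\in\mathcal L(Y,[D(A^*)]')$ \emph{detects $(A,C)$ exponentially} if the same holds for $(A,F,C)$ and $A_F=A+FC_\Lambda$.
\end{definition}

Generators will be identified by a familiar test.

\begin{lemma}\label{test}
Let $\T(t)$ be a $C_0$-semigroup with generator $L$, and let $\lambda$ exceed its growth bound. Let $N$ be a linear operator such that every orbit $w(t)=\T(t)w_0$ satisfies $\bar w\in D(N)$ and $(\lambda-N)\bar w=w_0$. If $s-N$ is injective for some $s\in\rho(L)$, then $N=L$.
\end{lemma}

\begin{proof}
Since $\bar w=(\lambda-L)^{-1}w_0$, the operator $N$ extends $L$. The surjective operator $s-L$ has no proper injective extension.
\end{proof}

\section{The shift semigroup of the delay line}\label{shift}

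Fix $\alpha>0$. On $L^2([0,\alpha];U)$, the right shift is generated by $G_\alpha f=-f'$ with domain $\{f\in H^1\mid f(0)=0\}$. Its adjoint is $G_\alpha^*\varphi=\varphi'$ with domain $\{\varphi\in H^1\mid\varphi(\alpha)=0\}$. Define $B_\alpha:U\to[D(G_\alpha^*)]'$ and $C_\alpha:D(G_\alpha)\to U$ by
\[
\langle B_\alpha\eta,\varphi\rangle=\langle\eta,\varphi(0)\rangle_U,\qquad C_\alpha f=f(\alpha).
\]
From $((\lambda-G_\alpha)^{-1}f)(x)=\int_0^xe^{-\lambda s}f(x-s)\,ds$ we get
\begin{equation}\label{abel}
C_{\alpha\Lambda}f=\lim_{\lambda\to+\infty}\lambda\int_0^\alpha e^{-\lambda s}f(\alpha-s)\,ds,
\end{equation}
so $C_{\alpha\Lambda}f=f(\alpha)$ for all $f\in H^1$. The solutions of the transport equation $\phi_t+\phi_x=0$ in $C([0,\infty);L^2([0,\alpha];U))$ are the functions
\begin{equation}\label{line}
\phi(x,t)=v(t+\alpha-x),\qquad v\in L^2_\loc([0,\infty);U).
\end{equation}
Their boundary values are $\phi(\alpha,t)=v(t)$ and $\phi(0,t)=v(t+\alpha)$. By \eqref{abel}, $C_{\alpha\Lambda}\phi(\cdot,t)=v(t)$ at every Lebesgue point of $v$.

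\begin{lemma}\label{delay}
{\rm(i)} Let $f\in L^2([0,\alpha];U)$ and $\eta\in U$. Then $\tilde G_\alpha f+B_\alpha\eta$ belongs to $L^2$ if and only if $f\in H^1$ and $f(0)=\eta$. In that case it equals $-f'$.

{\rm(ii)} If $\phi$ is given by \eqref{line} and $e^{-\beta t}v$ is square integrable for some $\beta<\lambda$, then
\[
\bar\phi\in H^1,\qquad\lambda\bar\phi+\bar\phi'=\phi(\cdot,0),\qquad
\bar\phi(\alpha)=\bar v,\qquad\bar\phi(0)=\overline{v(\alpha+\cdot)}.
\]
\end{lemma}

\begin{proof}
The functional in (i) is $\varphi\mapsto\int_0^\alpha\langle f,\varphi'\rangle\,dx+\langle\eta,\varphi(0)\rangle$. If it belongs to $L^2$, testing with compactly supported $\varphi$ gives $f\in H^1$. For $f\in H^1$ it equals $-\int_0^\alpha\langle f',\varphi\rangle\,dx+\langle\eta-f(0),\varphi(0)\rangle$, which proves (i). Part (ii) is read off from $\bar\phi(x)=e^{\lambda(\alpha-x)}\int_{\alpha-x}^\infty e^{-\lambda s}v(s)\,ds$.
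\end{proof}

\section{Input delay compensator}\label{input}

Let $\tau>0$, and store the delayed input of \eqref{plant} as $\phi(x,t)=u(t-x)$, $x\in[0,\tau]$. The state space is $\Z_\tau(U)=Z\times L^2([0,\tau];U)$. Since $B$ is admissible, the predictor
\[
\Pi(z,f)=e^{A\tau}z+\int_0^\tau e^{\tilde Ax}Bf(x)\,dx
\]
is bounded from $\Z_\tau(U)$ to $Z$. The closed-loop system is
\begin{equation}\label{loop}
\left\{\begin{aligned}
&\dot z(t)=\tilde Az(t)+B\phi(\tau,t),\\
&\phi_t(x,t)+\phi_x(x,t)=0,\quad x\in(0,\tau),\\
&\phi(0,t)=K_\Lambda\Pi(z(t),\phi(\cdot,t)).
\end{aligned}\right.
\end{equation}
The first two equations are understood as in Proposition \ref{open} and \eqref{line}, and the last holds almost everywhere. The associated operator is
\[
\A(z,f)=\big(\tilde Az+BC_{\tau\Lambda}f,\ \tilde G_\tau f+B_\tau K_\Lambda\Pi(z,f)\big),
\]
defined whenever the right side exists and lies in $\Z_\tau(U)$. This is the operator of \cite[(5.17)--(5.18)]{Feng}, where $\Pi(z,f)$ is written as $e^{A\tau}(z+S_\tau f)$. By Lemma \ref{delay}(i),
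\begin{equation}\label{domain}
\begin{aligned}
\A(z,f)&=(\tilde Az+Bf(\tau),-f'),\\
D(\A)&=\{(z,f)\in Z\times H^1\mid \tilde Az+Bf(\tau)\in Z,\ f(0)=K_\Lambda\Pi(z,f)\}.
\end{aligned}
\end{equation}
The last condition includes $\Pi(z,f)\in D(K_\Lambda)$.

\begin{theorem}\label{main1}
Let $\tau>0$ and let $K$ stabilize $(A,B)$ exponentially. Then $\A$ generates an exponentially stable $C_0$-semigroup on $\Z_\tau(U)$, and there is a constant $c$ such that
\begin{equation}\label{rate1}
\|e^{\A t}\|\le c\,\|e^{A_K(t-\tau)}\|,\qquad t\ge\tau.
\end{equation}
For each initial state $w_0\in\Z_\tau(U)$, the orbit $e^{\A t}w_0$ is the unique solution of \eqref{loop} in $C([0,\infty);\Z_\tau(U))$.
\end{theorem}

\begin{proof}
\emph{Solutions.} Let $w_0=(z_0,f)$ and write $\phi(x,t)=v(t+\tau-x)$. Whenever $\dot z=\tilde Az+Bv$, variation of constants on $[t,t+\tau]$ gives
\begin{equation}\label{predict}
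\Pi(z(t),\phi(\cdot,t))=z(t+\tau).
\end{equation}
Hence \eqref{loop} with initial state $w_0$ is equivalent to
\[
\dot z=\tilde Az+Bv,\qquad z(0)=z_0,\qquad
v(t)=\begin{cases}f(\tau-t),&0<t<\tau,\\ K_\Lambda z(t),&t>\tau.\end{cases}
\]
This is an open loop up to time $\tau$ and the delay-free closed loop afterwards. By Propositions \ref{open} and \ref{closed} it has a unique solution, which depends boundedly on $w_0$ on bounded time intervals. Put $\T(t)w_0=(z(t),\phi(\cdot,t))$, a continuous function of $t$. Since \eqref{loop} is time invariant, uniqueness shows that $\T$ is a $C_0$-semigroup.

\emph{Decay.} For $t\ge\tau$, Proposition \ref{closed} and \eqref{window} give
\[
z(t)=e^{A_K(t-\tau)}\Pi w_0,\qquad
\|\phi(\cdot,t)\|=\|v\|_{L^2([t,t+\tau];U)}\le c_\tau\|z(t)\|.
\]
So $\T$ obeys the bound \eqref{rate1}, and $v\in L^2([0,\infty);U)$.

\emph{Generator.} Take Laplace transforms at some $\lambda>\max\{0,\omega_A\}$. Proposition \ref{open}(iii) and Lemma \ref{delay}(ii) give $\bar\phi\in H^1$ and
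\[
\lambda\bar z-\tilde A\bar z-B\bar\phi(\tau)=z_0,\qquad\lambda\bar\phi+\bar\phi'=f.
\]
Applying Proposition \ref{open}(iii) to the trajectory $z(\tau+\cdot)$, and then using \eqref{predict}, we obtain
\[
\bar\phi(0)=\overline{K_\Lambda z(\tau+\cdot)}=K_\Lambda\overline{z(\tau+\cdot)}=K_\Lambda\Pi(\bar z,\bar\phi).
\]
By \eqref{domain}, $(\bar z,\bar\phi)\in D(\A)$ and $(\lambda-\A)(\bar z,\bar\phi)=w_0$. Again by \eqref{domain}, an element of $\ker\A$ is a stationary solution of \eqref{loop}. It must vanish, because all solutions decay. Lemma \ref{test} with $s=0$ shows that $\A$ generates $\T$.
\end{proof}

\begin{remark}
Theorem \ref{main1} contains \cite[Theorem 5.1]{Feng}. Its proof does not invert $e^{A\tau}$, so it also covers plants, such as parabolic ones, whose semigroup is not a group. For matrices, the feedback in \eqref{loop} is the classical one of \cite{MO,KP,Artstein}.
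\end{remark}

\section{Output delay and an intertwining map}\label{output}

Let $(A,B,C)$ be regular and let $\mu>0$. We use Section \ref{shift} with $\alpha=\mu$ and with $Y$ in place of $U$. On $\Z_\mu(Y)=Z\times L^2([0,\mu];Y)$, the plant with delayed output is
\begin{equation}\label{sensor}
\dot z=\tilde Az+Bu,\qquad\psi_t+\psi_x=0,\qquad\psi(0,t)=C_\Lambda z(t),\qquad y(t)=\psi(\mu,t).
\end{equation}
For an initial state $(a,g)$ and $u\in L^2_\loc([0,\infty);U)$, Proposition \ref{open} and \eqref{line} give the unique continuous solution $w=(z,\psi)$:
\begin{equation}\label{explicit}
z(t)=e^{At}a+\Phi^B_tu,\quad\psi(x,t)=y(t+\mu-x),\quad
y(t)=\begin{cases}g(\mu-t),&t<\mu,\\ C_\Lambda z(t-\mu),&t>\mu.\end{cases}
\end{equation}
Write $w(t)=\Sg(t)w(0)+w_u(t)$, where $w_u$ is the solution with zero initial state. By uniqueness and Proposition \ref{open}(ii), $\Sg$ is a $C_0$-semigroup. Put
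\[
M=\begin{pmatrix}\tilde A&0\\ B_\mu C_\Lambda&\tilde G_\mu\end{pmatrix},\qquad
\C(z,\psi)=C_{\mu\Lambda}\psi,
\]
with $D(M)=D(C_\Lambda)\times L^2([0,\mu];Y)$ and $D(\C)=Z\times D(C_{\mu\Lambda})$. Then $y=\C w$ almost everywhere. Let $\A_0$ be the part of $M$ in $\Z_\mu(Y)$. By Lemma \ref{delay}(i),
\[
\A_0(z,\psi)=(Az,-\psi'),\qquad D(\A_0)=\{(z,\psi)\in D(A)\times H^1\mid\psi(0)=Cz\}.
\]
Finally, define $J:Z\to\Z_\mu(Y)$ by
\[
Jq=(e^{A\mu}q,\,Oq),\qquad(Oq)(x)=C_\Lambda e^{A(\mu-x)}q.
\]
This map is bounded because $C$ is admissible.

\begin{lemma}\label{J}
{\rm(i)} We have $\Sg(t)(a,g)=Je^{A(t-\mu)}a$ for $t\ge\mu$, and $\Sg(t)J=Je^{At}$ for $t\ge0$.

{\rm(ii)} The generator of $\Sg$ is $\A_0$. For $\lambda>\max\{0,\omega_A\}$, the free output $\C\Sg(\cdot)w_0$ has Laplace transform $\C(\lambda-\A_0)^{-1}w_0$.

{\rm(iii)} We have $\C J=C_\Lambda$, with equality of domains.
\end{lemma}

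\begin{proof}
(i) The first identity is \eqref{explicit} with $u=0$. It implies $\Sg(t)Jq=\Sg(t+\mu)(q,0)=Je^{At}q$.

(ii) For $u=0$, Proposition \ref{open}(iii) and Lemma \ref{delay}(ii) turn \eqref{explicit} into
\[
\bar z=(\lambda-A)^{-1}a,\qquad\lambda\bar\psi+\bar\psi'=g,\qquad\bar\psi(0)=C\bar z,\qquad\bar\psi(\mu)=\bar y.
\]
That is, $(\lambda-\A_0)\bar w=(a,g)$ and $\C\bar w=\bar y$. If $(\lambda-\A_0)(z,\psi)=0$, then $z=0$, $\psi(0)=0$ and $\psi'=-\lambda\psi$, so $\psi=0$. Thus Lemma \ref{test} applies.

(iii) By Proposition \ref{open}(iii),
\[
\lambda\int_0^\mu e^{-\lambda s}C_\Lambda e^{As}q\,ds
=C\lambda(\lambda-A)^{-1}q-\lambda e^{-\lambda\mu}C(\lambda-A)^{-1}e^{A\mu}q.
\]
As $\lambda\to+\infty$, the last term tends to zero because $C(\lambda-A)^{-1}$ stays bounded. Now use \eqref{abel}.
\end{proof}

Differentiating (i) at $t=0$ gives
\begin{equation}\label{intertwine}
JD(A)\subset D(\A_0),\qquad\A_0Jq=JAq\quad\text{for }q\in D(A).
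\end{equation}
This is the forward-time counterpart of the Sylvester equation in \cite[Section 6]{Feng}.

\section{Luenberger-like observer}\label{observer}

Let $F$ detect $(A,C)$ exponentially, and put $R_\lambda=(\lambda-\tilde A)^{-1}F\in\mathcal L(Y,Z)$ for $\lambda\in\rho(A)$. We first express the observer of \cite[Section 7]{Feng} in terms of $J$. With $\hat w=(\hat z,\hat\psi)$ and $r=y-\C\hat w$, it reads
\begin{equation}\label{obs}
\left\{\begin{aligned}
&\dot{\hat z}=\tilde A\hat z-e^{\tilde A\mu}Fr+Bu,\\
&\hat\psi_t=\tilde G_\mu\hat\psi+B_\mu C_\Lambda\hat z+Qr,
\end{aligned}\right.
\qquad Q=B_\mu C_\Lambda e^{A\mu}R_\lambda-(\lambda-\tilde G_\mu)OR_\lambda.
\end{equation}
Here $Q$ is the gain $P_\mu e^{\tilde A\mu}F$ of \cite{Feng}, written out using $\Psi_\mu e^{A\mu}=-O$ for the map $\Psi_\mu$ defined there. The formula for $Q$ requires the range condition of \cite[Theorem 7.1]{Feng},
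\begin{equation}\label{range}
e^{A\mu}R_\lambda Y\subset D(C_\Lambda).
\end{equation}
This condition says that $JR_\lambda Y\subset D(M)$. Under it, the two gains combine into
\[
(e^{\tilde A\mu}F,\,-Q)=(\lambda-M)JR_\lambda.
\]
The error $\eps=w-\hat w$ is therefore governed by the part of $M+(\lambda-M)JR_\lambda\C$ in $\Z_\mu(Y)$. This is the error operator of \cite{Feng}. Collecting the terms on which $M$ acts, we see that it equals
\begin{equation}\label{E}
\begin{aligned}
\E\eps&=\A_0(\eps-JR_\lambda\C\eps)+\lambda JR_\lambda\C\eps,\\
D(\E)&=\{\eps\in D(\C)\mid\eps-JR_\lambda\C\eps\in D(\A_0)\}.
\end{aligned}
\end{equation}
Neither \eqref{range} nor \eqref{E} depends on $\lambda$. Indeed, $R_\lambda-R_\nu$ maps into $D(A)$ with $A(R_\lambda-R_\nu)=\lambda R_\lambda-\nu R_\nu$, and \eqref{intertwine} applies.

By \eqref{intertwine}, the variation of constants term for the combined gain is
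\[
(\lambda-\A_0)\int_0^t\Sg(t-s)JR_\lambda r(s)\,ds=(\lambda-\A_0)J(\lambda-A)^{-1}\Phi^F_tr=J\Phi_t^Fr.
\]
So the mild form of \eqref{obs} is
\begin{equation}\label{mild}
\hat w(t)=\Sg(t)\hat w(0)+w_u(t)-J\Phi^F_tr,\qquad r=y-\C\hat w\in L^2_\loc([0,\infty);Y).
\end{equation}
Both \eqref{E} and \eqref{mild} make sense without \eqref{range}. We take them as the definitions of the error operator and of the observer in all cases.

\begin{theorem}\label{main2}
Let $(A,B,C)$ be regular, let $F$ detect $(A,C)$ exponentially, and let $\mu>0$. Then $\E$ generates an exponentially stable $C_0$-semigroup on $\Z_\mu(Y)$, and there is a constant $c$ such that
\begin{equation}\label{rate2}
\|e^{\E t}\|\le c\,\|e^{A_F(t-\mu)}\|,\qquad t\ge\mu.
\end{equation}
For all $w(0),\hat w(0)\in\Z_\mu(Y)$ and $u\in L^2_\loc([0,\infty);U)$, the observer \eqref{mild} has a unique solution $\hat w\in C([0,\infty);\Z_\mu(Y))$, and
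\begin{equation}\label{orbit}
w(t)-\hat w(t)=e^{\E t}\big(w(0)-\hat w(0)\big).
\end{equation}
In particular, $e^{\omega t}\|w(t)-\hat w(t)\|\to0$ as $t\to\infty$, for some $\omega>0$ independent of the data.
\end{theorem}

\begin{proof}
\emph{Solutions.} In terms of $\eps=w-\hat w$ and $\eps_0=\eps(0)=(a,g)$, equation \eqref{mild} is
\begin{equation}\label{error}
\eps(t)=\Sg(t)\eps_0+J\Phi^F_tr,\qquad r=\C\eps.
\end{equation}
Let $h=\C\Sg(\cdot)\eps_0$ be the free output. By \eqref{explicit}, it depends boundedly on $\eps_0$ in each $L^2([0,T];Y)$. By Lemma \ref{J}(iii), the second equation in \eqref{error} becomes
\begin{equation}\label{r}
r(t)=h(t)+C_\Lambda\Phi^F_tr.
\end{equation}
This is the delay-free loop of $(A,F,C)$. By Proposition \ref{closed} it has a unique solution $r\in L^2_\loc$. Hence \eqref{error} has a unique solution $\eps(t)=\T(t)\eps_0$, which is continuous in $t$ and bounded in $\eps_0$. Since $\Sg(s)J=Je^{As}$, we have
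\[
\eps(t+s)=\Sg(s)\eps(t)+J\Phi_s^F\,r(t+\cdot).
\]
So \eqref{error} is time invariant, and $\T$ is a $C_0$-semigroup.

\emph{Decay.} For $t\ge\mu$, Lemma \ref{J}(i) gives
\[
\eps(t)=Jq(t),\qquad\text{where } q(t)=e^{A(t-\mu)}a+\Phi^F_tr.
\]
On $[\mu,\infty)$ we have $\dot q=\tilde Aq+Fr$ and $r=\C Jq=C_\Lambda q$. By Proposition \ref{closed}, $q(t)=e^{A_F(t-\mu)}q(\mu)$. As $q(\mu)$ depends boundedly on $\eps_0$, the semigroup $\T$ obeys the bound \eqref{rate2}. Moreover, $r\in L^2([0,\infty);Y)$ by \eqref{window}.

\emph{Generator.} Choose $\lambda>\max\{0,\omega_A\}$ so large that $I-C_\Lambda R_\lambda$ is invertible. By \eqref{E},
\begin{equation}\label{factor}
\lambda-\E=(\lambda-\A_0)(I-JR_\lambda\C).
\end{equation}
Transforming \eqref{error} and \eqref{r} with Proposition \ref{open}(iii) and Lemma \ref{J}, we get
\[
\bar\eps=(\lambda-\A_0)^{-1}\eps_0+JR_\lambda\bar r,\qquad
\bar r=\C(\lambda-\A_0)^{-1}\eps_0+C_\Lambda R_\lambda\bar r=\C\bar\eps.
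\]
Thus $\bar\eps\in D(\E)$ and $(\lambda-\E)\bar\eps=\eps_0$. If $(\lambda-\E)\xi=0$, then $\xi=JR_\lambda\C\xi$ by \eqref{factor}. Applying $\C$ gives $(I-C_\Lambda R_\lambda)\C\xi=0$, so $\C\xi=0$ and $\xi=0$. Lemma \ref{test} with $s=\lambda$ shows that $\E$ generates $\T$.
\end{proof}

\begin{remark}
In \cite{Feng}, the solution of \eqref{obs} is constructed as the plant state minus an orbit of the error semigroup. By \eqref{orbit} it coincides with the mild solution, so Theorem \ref{main2} contains \cite[Theorem 7.1]{Feng}. Condition \eqref{range} served only to split the gain into the two components of \eqref{obs}. If $F$ is bounded, then \eqref{range} holds and the combined gain is $JF$ by \eqref{intertwine}. In that case $Q=-C_\Lambda e^{A(\mu-\cdot)}F$, which for matrices gives the observer of \cite{KS}.
\end{remark}

\section{Application to a 1-D wave equation}\label{wave}

We illustrate Theorem \ref{main1} with the example of \cite[Section 8]{Feng}:
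\[
z_{tt}=z_{\sigma\sigma},\quad\sigma\in(0,1),\qquad z(0,t)=0,\qquad z_\sigma(1,t)=v(t)=u(t-\tau).
\]
The state $(z,z_t)$ lies in the energy space, and $B^*(f,g)=g(1)$. The system from $v$ to $z_t(1,\cdot)$ is regular, with transfer function $\tanh s$ and hence with feedthrough $1$. Therefore, for almost every $t$,
\[
b(t):=B^*_\Lambda\big(z(\cdot,t),z_t(\cdot,t)\big)=z_t(1,t)-z_\sigma(1,t).
\]
Take $K=-kB^*$ with $k\in\mathbb R$. The identity is an admissible feedback, because $K_\Lambda(s-\tilde A)^{-1}B=k(1-\tanh s)$ tends to zero uniformly as $\operatorname{Re}s\to+\infty$.

The wave $z_t-z_\sigma$ moves to the right and $z_t+z_\sigma$ moves to the left, both at unit speed. They are opposite at $\sigma=0$, and $(z_t+z_\sigma)(1,t)=b(t)+2v(t)$. Hence
\begin{equation}\label{recursion}
b(t+2)=-b(t)-2v(t).
\end{equation}
Under the delay-free feedback $v=-kb$, the two reflection coefficients are $-1$ and $1-2k$, so $e^{2A_K}=(2k-1)I$. Thus $K$ stabilizes $(A,B)$ exponentially exactly when $0<k<1$.

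Write $\tau=2n+\theta$ with an integer $n\ge0$ and $0\le\theta<2$. By \eqref{predict}, the predictor feedback is $u(t)=-kb(t+\tau)$. Iterating \eqref{recursion} gives, for almost every $t$, the finite sum
\[
u(t)=-k\Big[(-1)^nb(t+\theta)+2\sum_{j=1}^n(-1)^j\phi(2j,t)\Big],
\]
where $b(t+\theta)$ is read from the present state:
\[
b(t+\theta)=\begin{cases}(z_t-z_\sigma)(1-\theta,t),&0\le\theta\le1,\\ -(z_t+z_\sigma)(\theta-1,t),&1<\theta<2.\end{cases}
\]
By Theorem \ref{main1}, the closed loop is exponentially stable for every $\tau>0$ and $0<k<1$. For $k=1/2$, the bound \eqref{rate1} shows that every solution vanishes for $t\ge\tau+2$.

\end{document}
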